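# A single-site logistics network design problem with vendor managed inventory: price discrimination versus pooling

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the network design model of Shu et al. (2012), each warehouse charges one price. A supplier may therefore open several warehouses at the same site, giving up inventory pooling in order to discriminate among its retailers. We study how the retailers of one site should be divided. As in that model, the objective is net profit under Roundy's inventory cost, and holding stock is cheaper at the warehouse than at the retailers. If the retailers share one holding cost rate, the problem has a fully polynomial approximation scheme. With two rates it is strongly NP-hard, and with $q$ rates the worst-case integrality gap of the set-packing formulation is $\Theta(q)$. If the retailers share one delivery charge, the problem is NP-hard, but the gap is at most 52 for any number of rates. With two delivery charges, approximation within $n^{1/2-\varepsilon}$ is NP-hard, where $n$ is the number of retailers. Each upper bound on the gap comes with a polynomial-time rounding algorithm.

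*Keywords:* Vendor managed inventory; Price discrimination; Set-packing; Integrality gap; Approximation algorithms

## 1. Introduction

Under vendor managed inventory (VMI), a supplier controls the stock at both its warehouses and its retailers. Shu et al. (2012) let such a supplier choose warehouses, the retailers that each one serves, the reorder intervals, and one sale price per warehouse. A retailer is lost if the price plus its delivery charge exceeds its reserve price. They formulate a set-packing model, note that it is NP-hard, and solve it by branch-and-price.

Facility location is an obvious source of difficulty in this model. We ask what remains when it is removed, so that all warehouses have the same site and the same costs. Without prices nothing would remain, because merging two identical warehouses never increases the cost. With prices there is a trade-off: a second warehouse duplicates the fixed and ordering costs, but permits a second price. The gain can be large. If retailer $i=1,\dots,n$ has demand $2^i$ and reserve price $2^{-i}$, and costs are negligible, one warehouse earns less than 2 and $n$ warehouses earn nearly $n$.

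The set-packing model already contains this decision, since it allows several columns to use the same location. We determine how hard the decision is and how well the linear programming (LP) bound describes it. The answers depend on the number $q$ of distinct retailer holding cost rates and the number $B$ of distinct delivery charges.

| Single-site case | Guarantee | Limitation |
|---|---|---|
| $q=1$ | Fully polynomial approximation scheme | |
| $q=2$ | Constant gap | Strongly NP-hard |
| Any $q$ | Gap at most $44q+2$ | Gap can be $\Omega(q)$; NP-hard within $q^{1-\varepsilon}$ when $q$ is part of the input |
| $B=1$ | Gap at most 52 | NP-hard |
| $B=2$ | Gap at most $16\sqrt n+2$ | Gap can be $\Omega(\sqrt n)$; NP-hard within $n^{1/2-\varepsilon}$ |

These results add to the literature in three ways. First, the guarantees concern net profit itself, and hold even when profit is a tiny fraction of revenue. Second, they identify properties of the two-echelon inventory cost that make the gap independent of the number of retailers. Third, they show that one site can be as hard to approximate as general set packing.

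Section 2 discusses earlier work and Section 3 states the model. Section 4 develops the algorithms and Section 5 the worst-case instances. Section 6 treats a limited number of warehouses and several sites, and Section 7 concludes.

## 2. Literature review

One stream of research minimizes cost. Roundy (1985) gives a lower bound on the cost of a one-warehouse multi-retailer system that a feasible policy attains within about 2%. Teo and Shu (2004) use it in network design, and Li et al. (2013) give approximation algorithms for the resulting problem. The question closest to ours is that of Lim et al. (2003). They show that, when retailer ordering costs do not depend on the warehouse, two well-chosen warehouses come within 2% of the least inventory cost. The example above shows that no fixed number of warehouses suffices once prices are chosen. Chakravarty et al. (1985) and Anily and Federgruen (1991) solve grouping problems whose optimal groups are consecutive in one ordering. Our dynamic program must handle two unrelated orderings, by reserve price and by ordering cost per unit of demand.

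A second stream maximizes profit. Zhang (2001) and Shen (2006) study location with reserve prices, and Shu et al. (2012) add two-echelon inventory. Net profit is hard to approximate in general facility location (Feige et al., 2013), and the guarantee of Ageev and Sviridenko (1999) concerns a shifted objective. The only guarantees we know for the model of Shu et al. are the generic $O(\sqrt n)$ bounds for set packing and combinatorial auctions (Halldórsson et al., 2000; Dobzinski et al., 2012). We have found no study of its single-site case.

Our rounding uses the ordering and sampling scheme of Chan and Har-Peled (2012), which rests on an argument of Clarkson and Shor (1989). The forbidden pattern in Lemma 4 is that of the ABA-free hypergraphs of Keszegh and Pálvölgyi (2019). What we add is the derivation of this structure from Roundy's cost, and a way to pay for the conflicts that do not have it. Encoding the edges of a graph as contested items is the standard reduction for set packing. The work in Section 5 is to realize it at one site.

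## 3. Model development

### 3.1. Notation and assumptions

We follow Shu et al. (2012) and omit the warehouse index.

- Each warehouse has fixed cost $F\ge0$, ordering cost $K_0>0$, holding cost rate $h_0>0$, and inbound unit cost $c$.
- Retailer $i=1,\dots,n$ has demand rate $\lambda_i>0$, ordering cost $K_i>0$, holding cost rate $h_i>h_0$, reserve price $v_i$, and unit delivery charge $g_i$. The charge is a nondecreasing step function of distance.

Put
$$k_i=K_i/\lambda_i,\qquad f_i=v_i-g_i,\qquad b_i=g_i-c,\qquad \rho=\max_i\sqrt{h_i/(h_i-h_0)}.$$
Retailer $i$ accepts price $p$ if $p\le f_i$, and then yields $p+b_i$ per unit. We discard retailers that accept no positive price.

Let $q$ and $B$ be the numbers of distinct values of $h_i$ and $b_i$. Shu et al. count the delivery charge as revenue. In the variant where it only reimburses a carrier, $b_i=-c$ for all $i$, so our results for $B=1$ apply at arbitrary distances.

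Running times count arithmetic operations, comparisons and square roots. The hardness results use rational data in the usual bit model.

### 3.2. Model formulation

If the warehouse reorders at interval $T$, Roundy's cost per unit of demand for a retailer with parameters $(k,h)$ is
$$\psi_{k,h}(T)=\min_{t>0}\Big\{\frac kt+\frac{(h-h_0)t}{2}+\frac{h_0\max(t,T)}2\Big\}.$$
Write $\psi_i=\psi_{k_i,h_i}$. A nonempty set $S$ of retailers, called a column, earns
$$R_S=\max_{p\le\min_{i\in S}f_i,\ T>0}\ \sum_{i\in S}\lambda_i\big(p+b_i-\psi_i(T)\big)-F-\frac{K_0}T .$$
With one site, the model of Shu et al. is
$$(P):\qquad \max\Big\{\sum_SR_Sx_S:\ \sum_{S\ni i}x_S\le1\ \ \forall i,\quad x_S\in\{0,1\}\Big\}.$$
Let $Z_{IP}$ be its value and $Z_{LP}$ the value of its LP relaxation. The integrality gap is $Z_{LP}/Z_{IP}$.

We call $p+b_i-\psi_i(T)$ the *margin* of retailer $i$. Removing a retailer whose margin is not positive cannot reduce profit. In both problems we may therefore use only *useful* columns, for which $R_S>0$ and all margins are positive at the maximizing $(p,T)$. The maximizing price is $\min_{i\in S}f_i$.

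An *offer* is a pair $j=(p_j,T_j)$. Its opening cost is $o_j=F+K_0/T_j$. Let
$$a_{ij}=\lambda_i\big(p_j+b_i-\psi_i(T_j)\big)^+\ \text{ if }p_j\le f_i,\qquad a_{ij}=0\ \text{ otherwise.}$$
Assigning each retailer to its most profitable offer shows that $Z_{IP}$ is the maximum, over finite sets $A$ of offers, of
$$\Pi(A)=\sum_i\max_{j\in A}a_{ij}-\sum_{j\in A}o_j,\qquad \Pi(\emptyset)=0 .$$

### 3.3. Properties of the inventory cost

Let $\tau=\sqrt{2k/h}$ and $\bar\tau=\sqrt{2k/(h-h_0)}$. The minimizing $t$ in $\psi=\psi_{k,h}$ is the median of $\tau,T,\bar\tau$, so
$$\psi(T)=\begin{cases}h\tau,&T\le\tau,\\ k/T+hT/2,&\tau\le T\le\bar\tau,\\ (h-h_0)\bar\tau+h_0T/2,&T\ge\bar\tau .\end{cases}\tag{1}$$
This function is convex, nondecreasing and continuously differentiable. Let $\langle x\rangle=\min\{x^+,h_0/2\}$. Checking the three cases gives
$$\psi'(T)=\Big\langle \frac h2-\frac k{T^2}\Big\rangle=\Big\langle h-\frac{\psi(T)}T\Big\rangle.\tag{2}$$
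The middle case of (1) applies exactly when $0\le h/2-k/T^2\le h_0/2$.

**Lemma 1.** *Let $\psi=\psi_{k,h}$ and $\tilde\psi=\psi_{\tilde k,\tilde h}$, where $h\ge\tilde h$.*

*(a) If $k\le\tilde k$, then $\psi-\tilde\psi$ is nondecreasing.*

*(b) For any $k$ and $\tilde k$, if $\psi\ge\tilde\psi$ at some point, then $\psi\ge\tilde\psi$ at all larger points.*

*(c) If all $b_i$ equal $b$, the maximizing offer of every useful column satisfies*
$$h_0T\le p+b.\tag{3}$$

**Proof.** Part (a) follows from the first expression in (2). By the second expression, $(\psi-\tilde\psi)'\ge0$ wherever $\psi<\tilde\psi$. The difference therefore cannot pass from a nonnegative to a negative value, which proves (b).

For (c), optimality of $T$ gives $K_0/T=\sum_{i\in S}\lambda_iT\psi_i'(T)$. Hence
$$0<R_S=\sum_{i\in S}\lambda_i\big(p+b-\psi_i(T)-T\psi_i'(T)\big)-F.$$
By (2) and $\psi_i(T)\ge h_0T/2$, we have $\psi_i+T\psi_i'\ge\min\{h_iT,\ \psi_i+h_0T/2\}\ge h_0T$. This gives (3). □

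## 4. Solution procedure

We first reduce the offers to a finite list. We then optimize over the list exactly when $q=1$, and by LP rounding in general.

### 4.1. A finite list of offers

A geometric grid for $T$ controls the relative error in cost, which does not control the relative error in profit. We use level sets of the profit instead.

For a price $p\in\{f_1,\dots,f_n\}$, write $a_i(T)$ for $a_{ij}$ at $j=(p,T)$, and let
$$G_p(T)=\sum_i a_i(T)-F-K_0/T.$$
Mark the points $\tau_i$ and $\bar\tau_i$, and the point where each nonzero $a_i$ reaches zero. On each of the resulting $O(n)$ intervals, every $a_i$ is concave and $G_p$ has the form $c_1-c_2/T-c_3T$ with $c_2>0$.

We can thus compute $R^*=\sup_{p,T}G_p(T)$. If $R^*\le0$, serving nobody is optimal. Otherwise $R^*$ is the largest column profit, so $R^*\le Z_{IP}$.

Given $\varepsilon\in(0,1)$, let $\delta=\varepsilon R^*/n$. Also mark all $T$ with $G_p(T)\in\{0,\delta,2\delta,\dots\}$. If $B=1$, mark $(p+b)/h_0$ when it is positive, and delete all marks that violate (3). Let $J_\varepsilon$ be the set of marked pairs $(p,T)$.

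**Lemma 2.** *The list $J_\varepsilon$ has $O(n^3/\varepsilon)$ offers, and some $A\subseteq J_\varepsilon$ has $\Pi(A)\ge(1-\varepsilon)Z_{IP}$.*

**Proof.** There are at most $n$ prices, $O(n)$ intervals per price, and $O(n/\varepsilon)$ levels. Each level is attained at most twice per interval. This gives the count.

Let $S$ be a useful column with maximizing offer $(p,T^*)$, and put $G_S(T)=\sum_{i\in S}a_i(T)-F-K_0/T$. Then $G_p(T^*)\ge G_S(T^*)=R_S>0$, while $G_p$ is negative for small and for large $T$. So $T^*$ lies between consecutive marks $T'$ and $T''$. When $B=1$, Lemma 1(c) lets us choose them so that neither is deleted.

On $[T',T'']$ the function $G_p$ varies by at most $\delta$, so it exceeds its chord by at most $\delta$. The function $G_p-G_S$ is concave there, so it lies above its chord. Hence $G_S$ exceeds its own chord by at most $\delta$, and
$$\max\{G_S(T'),G_S(T'')\}\ge R_S-\delta.$$
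An optimal solution has at most $n$ columns, so the total loss is at most $\varepsilon Z_{IP}$. □

### 4.2. A common holding cost rate

Suppose $q=1$, and number the retailers so that $k_1\le\dots\le k_n$. Let $\mu_{ij}=p_j-\psi_i(T_j)$, whether or not $i$ accepts $p_j$. Then
$$p_j\le p_{j'}\ \text{ and }\ \mu_{sj}\le\mu_{sj'}\quad\Longrightarrow\quad \mu_{ij}\le\mu_{ij'}\ \text{ for all } i\ge s.\tag{4}$$
This is immediate if $T_{j'}\le T_j$, and follows from Lemma 1(a) otherwise.

Call the distinct values of $f_i$, in increasing order, *levels* $1,\dots,\nu$. Retailer $i$ has the level of $f_i$. Let $J$ be a list of offers whose prices are among these values, and let $\ell(j)$ be the level of $p_j$. Define three quantities.

- $W_j(a,l,r,s)$ is the sum of $a_{ij}$ over retailers with level in $[a,l)$ and index in $[r,s)$.
- $V(j,l,r)$ is the best profit from the retailers with level in $[\ell(j),l)$ and index at least $r$. Offer $j$ is available free of charge, and offers with level strictly between $\ell(j)$ and $l$ may be opened at their costs.
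- $U(a,l,s)=\max\{V(j,l,s)-o_j:\ j\in J,\ \ell(j)=a\}$, which is $-\infty$ if there is no such $j$.

We will show that
$$V(j,l,r)=\max\Big\{W_j(\ell(j),l,r,n+1),\ \max_{\substack{\ell(j)<a<l\\ r\le s\le n}}\big[V(j,a,r)+W_j(a,l,r,s)+U(a,l,s)\big]\Big\}.\tag{5}$$

**Proposition 1.** *For a single site with $q=1$, a solution with profit at least $(1-\varepsilon)Z_{IP}$ can be found in $O(n^7/\varepsilon)$ time. If the demand rates, ordering costs and holding cost rates are integers, an optimal solution can be found in pseudo-polynomial time.*

**Proof.** Each term on the right of (5) is the profit of a feasible solution, so the left side is at least the right.

Conversely, let $A$ be an optimal set of additional offers. We may assume that it has at most one offer per level, since at equal prices the shorter interval is at least as good for everyone. If $\mu_{ij}>\mu_{ij'}$ for all $i\ge r$ and $j'\in A$, the first term of (5) is optimal.

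Otherwise let $s\ge r$ be the first index for which some offer of $A$ is at least as good as $j$. Let $j'$ maximize $\mu_{sj'}$ over $A$, and put $a=\ell(j')$. The retailers of the subproblem fall into three groups.

1. Those below level $a$ accept only $j$ and offers below level $a$. After paying for the latter, they contribute at most $V(j,a,r)$.
2. Those at level $a$ or above with index less than $s$ are best served by $j$. They contribute $W_j(a,l,r,s)$.
3. The others accept $j'$. By (4), it is at least as good for them as $j$ and every offer of $A$ below level $a$. After paying for $j'$ and the offers above it, they contribute at most $U(a,l,s)$.

This proves (5). Conditioning on the lowest-priced open offer gives
$$\max_{A\subseteq J}\Pi(A)=\max\{0,\ \max_aU(a,\nu+1,1)\}.$$
We compute the $O(|J|n^2)$ states in increasing order of $l-\ell(j)$. With prefix sums for $W_j$, each takes $O(n^2)$ time. Taking $J=J_\varepsilon$ proves the first claim.

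For integer data, (2) and the first-order condition for $T$ give $T^2=2\beta_1/\beta_2$ for every useful column, with positive integers $\beta_1\le K_0+\sum_iK_i$ and $\beta_2\le\sum_i\lambda_ih_i$. Putting all such offers in $J$ proves the second claim. □

### 4.3. Rounding the LP relaxation

For a finite list $J$, let $Z(J)$ be the value of
$$LP(J):\qquad\max\Big\{\sum_{i,j}a_{ij}z_{ij}-\sum_jo_jy_j:\ \sum_jz_{ij}\le1\ \ \forall i,\quad 0\le z_{ij}\le y_j\Big\}.$$
Its dual minimizes $\sum_iu_i$ over $u\ge0$ subject to $\sum_i(a_{ij}-u_i)^+\le o_j$ for all $j$. The constraint matrix has entries $0,\pm1$, so both problems can be solved in polynomially many arithmetic operations (Vavasis and Ye, 1996).

Fix optimal solutions and delete the offers with $y_j=0$. Then $0<y_j\le1$, and complementary slackness gives
$$\begin{gathered}\sum_i(a_{ij}-u_i)^+=o_j,\qquad u_i>0\Rightarrow\sum_jz_{ij}=1,\\ a_{ij}>u_i\Rightarrow z_{ij}=y_j,\qquad a_{ij}<u_i\Rightarrow z_{ij}=0.\end{gathered}\tag{6}$$

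Two open offers may both depend on the same retailer. We will forbid this when both depend on it heavily, and accept the loss otherwise. For $C\ge1$, call sets $Q_1,\dots,Q_n$ of offers *$C$-critical* if
$$\{j:a_{ij}>Cu_i\}\ \subseteq\ Q_i\ \subseteq\ \{j:a_{ij}>u_i\}.\tag{7}$$
Call them *$d$-sparse* if, for every set $X$ of offers, there are at most $d|X|$ distinct two-element sets of the form $Q_i\cap X$. Below, $e$ is the base of natural logarithms and $y(X)=\sum_{j\in X}y_j$.

**Lemma 3.** *Given $C$-critical, $d$-sparse sets, one can find in polynomial time a set $A\subseteq J$ with $\Pi(A)\ge Z(J)/(8ed+2C)$.*

**Proof.** Say that two offers *conflict* if some $Q_i$ contains both. By (6) and (7), $y(Q_i)\le1$.

*Step 1: ordering the offers.* This step follows Chan and Har-Peled (2012). Given $X$, draw independent Poisson variables with means $y_j$ for $j\in X$. Let $X'$ consist of the offers whose variable is positive. If $j,j'\in Q_i\cap X$ are distinct, then
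$$\Pr\big(Q_i\cap X'=\{j,j'\}\big)\ge y_jy_{j'}e^{-y(Q_i)}\ge y_jy_{j'}/e.$$
Sparsity and $E|X'|\le y(X)$ show that the sum of $y_jy_{j'}$ over conflicting pairs in $X$ is at most $ed\,y(X)$. So every nonempty $X$ has an offer whose conflicting offers in $X$ have total $y$-weight at most $D=2ed$. Place such an offer last and repeat. In the resulting order, the earlier offers that conflict with any given offer have weight at most $D$.

*Step 2: bounding the profit.* Let $A$ contain no conflicting pair. By (6), $\Pi(A)=\sum_i\pi_i$, where
$$\pi_i=\max_{j\in A}a_{ij}-\sum_{j\in A}(a_{ij}-u_i)^+.$$
Put $\omega_{ij}=z_{ij}/y_j\in[0,1]$, and let $P_i$ be the sum of $\omega_{ij}\omega_{ij'}$ over unordered pairs in $A$. We claim that
$$\pi_i\ge u_i\Big(\sum_{j\in A}\omega_{ij}-CP_i\Big).\tag{8}$$
If $a_{ij}<u_i$ throughout $A$, the right side is zero and $\pi_i\ge0$.

Otherwise let $j^*$ attain the maximum, so that $\pi_i=u_i-\sum_{j\in A\setminus\{j^*\}}(a_{ij}-u_i)^+$. Consider any $j\ne j^*$ in $A$ with $a_{ij}>u_i$. It has $a_{ij}\le Cu_i$, since otherwise it would conflict with $j^*$. It also has $\omega_{ij}=\omega_{ij^*}=1$. Hence $\pi_i\ge u_i-(C-1)u_iP_i$. Bonferroni's inequality gives $1\ge\sum_{j\in A}\omega_{ij}-P_i$, and (8) follows.

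*Step 3: sampling.* Let $\eta=1/(2D+C)$, and draw independent indicators $Y_j$ with means $\eta y_j$. Keep $j$ if $Y_j=1$ and no earlier conflicting offer was drawn. By (8), the profit is at least
$$\sum_iu_i\Big[\sum_j\omega_{ij}Y_j\Big(1-\sum_{\substack{j'\text{ earlier than }j,\\ \text{conflicting with }j}}Y_{j'}\Big)-C\sum_{\{j,j'\}}\omega_{ij}\omega_{ij'}Y_jY_{j'}\Big].$$
By (6), the expectation of this expression is at least
$$\sum_iu_i\Big[\eta(1-\eta D)-\frac{C\eta^2}2\Big]=\frac{\eta Z(J)}2=\frac{Z(J)}{8ed+2C}.$$
The expression is a multilinear polynomial of degree two, so the method of conditional expectations makes the choice deterministic. □

We obtain sparse sets from nondecreasing functions $\chi_i$ by putting
$$Q_i=\{j:\ \chi_i(T_j)<p_j\le f_i\}.\tag{9}$$

**Lemma 4.** *Suppose the retailers form $\kappa$ classes such that, within a class, no difference $\chi_i-\chi_{i'}$ takes the signs $-,+,-$ at three increasing arguments. Then the sets (9) are $2\kappa$-sparse.*

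**Proof.** Order $X$ by price, breaking ties arbitrarily. Suppose that four offers, named $1,2,3,4$ in this order, satisfy $Q_i\cap X=\{1,3\}$ and $Q_{i'}\cap X=\{2,4\}$ for $i,i'$ in one class. Both retailers accept $p_1,p_2,p_3$, so
$$\chi_i(T_1)<p_1\le\chi_{i'}(T_1),\qquad \chi_{i'}(T_2)<p_2\le\chi_i(T_2),\qquad \chi_i(T_3)<p_3\le\chi_{i'}(T_3).$$
Since $p_1\le p_2\le p_3$, we get $\chi_i(T_1)<\chi_i(T_2)$ and $\chi_{i'}(T_2)<\chi_{i'}(T_3)$. Thus $T_1<T_2<T_3$, and the forbidden signs occur.

So the pairs arising from one class do not cross. They form an outerplanar graph, which has at most $2|X|$ edges. □

### 4.4. Bounding the integrality gap

Let $\bar u_i=u_i/\lambda_i$. The direct choice in (9) is $\chi_i=\psi_i+\bar u_i-b_i$. It works within one holding cost rate, but vertically shifted curves with different rates can cross twice.

To compare different rates, we imitate the shift by raising the retailer's ordering cost. The result is another curve of the family $\psi_{k,h}$, to which Lemma 1(b) applies. Let $\sigma_i=\sqrt{2k_ih_i}$ and define
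$$\chi_i=\psi_{k_i',h_i}-b_i,\qquad k_i'=\frac{(\sigma_i+C\bar u_i)^2}{2h_i}.\tag{10}$$

**Lemma 5.** *The sets given by (9) and (10) are $C$-critical for $C=\rho$. If $B=1$ and all offers satisfy (3), they are $C$-critical for $C=4$.*

**Proof.** Fix a retailer and an offer $(p,T)$ that it accepts, and drop the indices. Let $\Psi(s)=\psi_{k,h}(T)$ with $k=s^2/(2h)$, so that $\tau=s/h$. By (1),
$$\Psi'(s)=\tau/t\in[1/\rho,\ 1],$$
where $t$ is the median of $\tau,T,\bar\tau$.

The upper bound on $\Psi'$ gives $\Psi(\sigma+C\bar u)\le\Psi(\sigma)+C\bar u$, and hence the first inclusion in (7) for every $C$. The lower bound gives $\Psi(\sigma+\rho\bar u)\ge\Psi(\sigma)+\bar u$, and hence the second inclusion for $C=\rho$.

Suppose that (3) holds and the second inclusion fails for $C=4$. Then
$$\Psi(\sigma+4\bar u)<p+b\le\Psi(\sigma)+\bar u.\tag{11}$$
Take any $s\in[\sigma+\bar u,\sigma+4\bar u]$. We show that $t\le3\tau$.

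If $t>\tau$, then $t\le T$. Also $t\le\bar\tau$, which means $(h-h_0)t/2\le k/t$. By (3) and (11),
$$h_0T\le\Psi(s)+\bar u\le 2k/t+h_0T/2+\bar u.$$
Hence $h_0t/2\le h_0T/2\le2k/t+\bar u$. Using $k=h\tau^2/2$ and $\bar u\le s=h\tau$, we obtain
$$\frac{ht}2\le\frac{3k}t+\bar u\le\frac{3h\tau^2}{2t}+h\tau.$$
This is $(t-3\tau)(t+\tau)\le0$, so $t\le3\tau$.

Thus $\Psi'\ge1/3$ on an interval of length $3\bar u$. It follows that $\Psi(\sigma+4\bar u)\ge\Psi(\sigma)+\bar u$, contrary to (11). □

**Proposition 2.** *For a single site, let $\Gamma$ be any of*
$$44q+2,\qquad 44B+2\rho,\qquad 16\sqrt n+2,$$
*or let $\Gamma=52$ if $B=1$. Then $Z_{LP}\le\Gamma Z_{IP}$. A solution with profit at least $(1-\varepsilon)Z_{IP}/\Gamma$ can be found in time polynomial in $n$ and $1/\varepsilon$.*

**Proof.** The choice $\chi_i=\psi_i+\bar u_i-b_i$ gives 1-critical sets. Grouping the retailers by holding cost rate, Lemmas 1(a) and 4 show that these sets are $2q$-sparse. They are also $\sqrt{n/2}$-sparse, because $\min\{n,|X|^2/2\}\le|X|\sqrt{n/2}$.

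For the choice (10), group the retailers by $b_i$. Lemmas 1(b) and 4 show that the sets are $2B$-sparse.

We apply Lemma 3 with $(d,C)$ equal to $(2q,1)$, $(2B,\rho)$, $(\sqrt{n/2},1)$ or $(2,4)$. Since $16e<44$, it gives profit at least $Z(J)/\Gamma$ in each case. The last case requires (3) on $J$.

For the gap, let $J$ consist of the maximizing offers of the useful columns in an optimal LP solution of $(P)$. Then $Z(J)\ge Z_{LP}$, and Lemma 1(c) supplies (3) when $B=1$. For the algorithm, take $J=J_\varepsilon$ and use Lemma 2. □

## 5. Worst-case instances

We now show that the restrictions in Propositions 1 and 2 matter. In this section $u$ and $v$ denote vertices of a graph $G$, and $\alpha(G)$ is its independence number.

We specify retailers through $f_i$ and $b_i$. All our $b_i$ are nonnegative, so they are realized by $c=0$, $g_i=b_i$ and $v_i=f_i+b_i$, with distances ordered like the $b_i$.

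### 5.1. Prescribing the offers

The supplier may choose any price and interval. We first show how additional retailers confine it, up to a small error, to a prescribed list.

Take $N\ge2$ offers with $0<p_1<\dots<p_N$, and target opening costs $\gamma_j\ge0$. Take a set of *light* retailers, each with $f_i\in\{p_1,\dots,p_N\}$. Define
$$\Phi(A)=\sum_{i\text{ light}}\max_{j\in A}a_{ij}-\sum_{j\in A}\gamma_j,\qquad \Phi^*=\max_{A\subseteq\{1,\dots,N\}}\Phi(A).$$
Let $\Delta=\min_j(p_{j+1}-p_j)$ and $H=\frac{h_0}2\sum_{i\text{ light}}\lambda_i$. Choose, in turn, the least integers with
$$F>\max_j\gamma_j+\sum_{i\text{ light}}\lambda_i(f_i+b_i),\qquad K_0>NH^2T_{\max}^3,$$
$$\Lambda>\max\Big\{F,\ \frac{2K_0}{h_0T_{\min}^2},\ \frac{F+2K_0/T_{\min}}\Delta\Big\}.$$

For each offer $j$, add an *anchor* retailer. It has demand $\Lambda$, highest acceptable price $p_j$, holding cost rate $\hat h_j>h_0$, and ordering cost $\Lambda\hat h_jT_j^2/2-K_0>0$. Its parameters $\hat h_j$ and $\hat b_j$ satisfy
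$$p_j+\hat b_j=\hat h_jT_j+(F-\gamma_j)/\Lambda.\tag{12}$$
We may prescribe a common rate $\hat h_j$ and solve (12) for $\hat b_j$. Alternatively, we may prescribe a common $\hat b_j\ge h_0T_{\max}+1$ and solve for $\hat h_j$, which then exceeds $h_0$.

**Lemma 6.** *The resulting instance satisfies $\Phi^*\le Z_{IP}\le\Phi^*+1/4$.*

**Proof.** The cost function $\hat\psi_j$ of anchor $j$ has slope $K_0/(\Lambda T_j^2)\in(0,h_0/2)$ at $T_j$. By (1) and (12), the anchor's margin at offer $j$ is $(F+K_0/T_j-\gamma_j)/\Lambda$. So the anchor pays all but $\gamma_j$ of the opening cost, and $Z_{IP}\ge\Phi^*$.

Convexity gives
$$\Lambda\hat\psi_j(T)\ge\Lambda\hat\psi_j(T_j)+K_0(T-T_j)/T_j^2.\tag{13}$$
At any price up to $p_j-\Delta$ and any $T$, the margin of anchor $j$ is therefore at most $-\Delta+(F+2K_0/T_j)/\Lambda<0$.

A useful column has some price $p_j$. It contains an anchor, because the light retailers cannot pay $F$. Anchors of lower index reject the price, and those of higher index have negative margins. So the column consists of anchor $j$ and a set $S$ of light retailers. By (13) and $0\le\psi_i'\le h_0/2$, its profit at interval $T$ is at most
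$$\sum_{i\in S}a_{ij}-\gamma_j+H(T_j-T)^+-\frac{K_0(T-T_j)^2}{TT_j^2}.$$
The last two terms total at most $H^2T_j^3/(4K_0)\le1/(4N)$. Disjoint columns have different anchors, so summing proves the upper bound. □

Now let the offers be the vertices of a graph $G$ without isolated vertices, and put $\gamma_j=\deg(j)-1$. Say that the light retailers *represent* $G$ if there is one retailer $i$ per edge and
$$0\le a_{ij}-\mathbf 1[j\text{ is an end of edge }i]\le\frac1{4N^2}\qquad\text{for all }j.$$
Up to an upward error of $1/4$, $\Phi(A)$ is then the number of edges meeting $A$ minus $\sum_{j\in A}(\deg(j)-1)$. This equals $|A|$ minus the number of edges inside $A$, and its maximum is $\alpha(G)$. Moreover, anchor $j$ together with its incident edges is a column of profit at least 1, and weight $1/2$ on each such column is feasible. Therefore
$$\alpha(G)\le Z_{IP}\le\alpha(G)+\tfrac12,\qquad Z_{LP}\ge N/2.\tag{14}$$

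For the complete graph, (14) gives a gap of at least $N/3$. In general, the proof of Lemma 6 turns a solution of profit $R$ into an independent set of size at least $\max\{1,R-\frac12\}\ge R/2$. We will use the theorem that approximating $\alpha(G)$ within $N^{1-\varepsilon}$ is NP-hard for every fixed $\varepsilon\in(0,1)$ (Zuckerman, 2007).

### 5.2. Several holding cost rates

Give the vertices distinct integer labels $t_j\ge0$. For each edge $uv$ with $t_u<t_v$, choose an integer $r\ge0$ that is *admissible*: no label smaller than $t_v$, other than $t_u$, lies in the closed interval between $t_u$ and $r$. The choice $r=t_u$ is always admissible.

Let $L$ be 100 times the largest of the labels and the numbers $r$. Put
$$T_j=L+t_j,\qquad p_j=T_j^2,\qquad h_0=5L.$$
For edge $uv$, let $\tilde T=L+r$ and $\beta=T_uT_v+\tilde T(T_u+T_v)$. Its retailer has
$$f=p_v,\qquad h=2(T_u+T_v+\tilde T),\qquad k=T_uT_v\tilde T,\qquad b=\beta+\frac1{2L},\qquad\lambda=2L.$$
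Here $h\ge6L>h_0$, and $h/2-k/T_j^2\in[1.9L,\,2.1L]$ for all $j$. So the middle case of (1) applies, and
$$p_j+\beta-\psi_{k,h}(T_j)=\frac{(t_j-t_u)(t_j-t_v)(t_j-r)}{T_j}.\tag{15}$$
This vanishes at $u$ and $v$. At every other accepted offer, admissibility makes the numerator a negative integer, so the expression is less than $-1/(2L)$. Thus $a_{ij}$ is 1 at the two ends and 0 elsewhere, and the retailers represent $G$.

The holding cost rate of an edge depends only on $t_u+t_v+r$. We give all anchors one of the rates already in use.

**Proposition 3.** *For a single site:*

*(a) For every $N\ge2$ there is an instance with $q\le3N$, $n\le N^2$ and gap at least $N/3$. For fixed $\varepsilon\in(0,1/2)$, with $q$ part of the input, approximation within $q^{1-\varepsilon}$ or within $n^{1/2-\varepsilon}$ is NP-hard.*

*(b) The problem with $q=2$ is strongly NP-hard, and has no fully polynomial approximation scheme unless P = NP.*

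**Proof.** For (a), take $t_j=j$ and $r=t_u$. The sum $2t_u+t_v$ has at most $3N$ values, and $n\le N(N+1)/2$. Both claims follow from (14) and the remarks after it.

For (b), start from a planar graph $G_0$ of maximum degree three without isolated vertices. Computing $\alpha(G_0)$ is NP-hard (Garey and Johnson, 1977). Such a graph can be drawn in polynomial time on a grid of polynomial size, with its edges as internally disjoint grid paths (Tamassia and Tollis, 1989).

Scale the drawing by 10. In the middle of one segment of each wholly vertical path, insert a detour of two steps right, two up and two left. Every path now has three consecutive interior points on a horizontal line.

Make every grid point of the drawing a vertex, and subdivide each vertical unit step by one new vertex. If a path now has an even number of edges, delete the middle one of three such horizontal points and join the other two. The resulting graph $G$ subdivides every edge of $G_0$ an even number of times. Subdividing an edge twice raises the independence number by exactly one (Poljak, 1974), so $\alpha(G)$ determines $\alpha(G_0)$.

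Let the coordinates lie in $\{0,\dots,W-1\}$, and put $\theta=3W^2$. Label grid point $(x,y)$ by $yW+x$. Label the new vertex between the points labelled $t$ and $t+W$ by $\theta-2t$. The new labels are distinct and exceed all grid labels. Choose $r$ as follows.

- For the two edges at a new vertex, take $r=t_u$. The sums $t_u+t_v+r$ are $\theta$ and $\theta+2W$.
- For a horizontal edge, take $r=\theta-t_u-t_v>t_v$. This is admissible because no label lies strictly between $t_u$ and $t_v$. The sum is $\theta$.

Thus $q=2$. All demand rates, ordering costs and holding cost rates are polynomially bounded integers, and the other data have polynomially bounded numerators and denominators. By (14), a solution within a factor $1-1/(4N)$ of optimal determines $\alpha(G)$. □

### 5.3. One or two delivery charges

The preceding instances use many delivery charges. Two suffice if the reorder intervals range over many scales. One suffices for NP-hardness, although by Proposition 2 it cannot produce a large gap.

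**Proposition 4.** *For a single site:*

*(a) For every $N\ge2$ there is an instance with $B=2$, $n\le N^2$ and gap at least $N/3$. For fixed $\varepsilon\in(0,1/2)$, approximation within $n^{1/2-\varepsilon}$ is NP-hard when $B=2$.*

*(b) The problem with $B=1$ is NP-hard, even when all transportation costs and charges are zero.*

**Proof.** For (a), put $M=12N^2$, $T_j=M^{2j}$, $h_0=4T_N^2$ and
$$p_j=(h_0/2+1)T_j+T_N^2/T_j+M^{-j}.$$
These prices increase with $j$. For an edge with ends $u<v$, take
$$f=p_v,\qquad b=0,\qquad\lambda=2M^u,\qquad k=T_N^2+M^u/2,\qquad h=h_0+2-M^{-u-2v}.$$
Since $1\le k/T_j^2\le h_0/2$, the middle case of (1) applies at every $T_j$. Hence
$$\lambda\big(p_j-\psi_{k,h}(T_j)\big)=2M^{u-j}-M^{2(u-j)}+M^{2(j-v)}.$$
This is negative for $j<u$. It lies in $[1,1+3/M]$ for $j\in\{u,v\}$, and in $[0,3/M]$ for $u<j<v$. Offers $j>v$ are rejected. So the retailers represent $G$. Giving all anchors $\hat b_j=h_0T_N+1$ makes $B=2$, and both claims follow from (14) as before.

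For (b), use the construction of Section 5.2 with vertex labels $t_j=2Nj$ and $r=t_u$. Add *free* offers, with target cost zero, at the labels $2Nj-1$. Give every light retailer and every anchor $b=6L^2$, which exceeds $h_0T_{\max}+1$.

By (15), the margin of the retailer of edge $uv$ at an accepted offer $j$ is $b-\beta-\varphi_j$, where
$$\varphi_j=(t_j-t_u)^2(t_v-t_j)/T_j\ge0.$$
Let $\varphi^*>0$ be the least value of $\varphi_j$ over the free offers that this retailer accepts. The label $t_u-1$ shows that $\varphi^*\le2N^2/L$. At $u$ and $v$ we have $\varphi_j=0$. At any other accepted vertex offer, $\varphi_j\ge(2N)^3/(2L)>\varphi^*$. Also $b-\beta-\varphi^*>0$.

Change this retailer's demand rate to $1/\varphi^*$, keeping $k$ fixed, and then add the anchors. In maximizing $\Phi$ we may open all free offers. The retailer then contributes a known amount, plus 1 if $u$ or $v$ is open. Hence $\Phi^*$ is a known constant plus $\alpha(G)$, and Lemma 6, applied to the $2N$ offers, gives NP-hardness.

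Finally, set $c=g_i=0$ and $v_i=f_i+b$. This raises each column's maximizing price by $b$ and leaves its profit unchanged. □

## 6. Extension and generalization

### 6.1. A limited number of warehouses

Suppose there are $m$ identical warehouses and each can be used once. This adds the constraint $\sum_Sx_S\le m$ to $(P)$.

Lemma 2 does not increase the number of offers. Proposition 1 extends, with an extra factor $O(m^2)$ in the running time, by adding a warehouse budget to each state and splitting it between the two recursive terms in (5). The instances of Section 5 remain valid when $m$ is the number of prescribed offers.

Proposition 2 holds with $\Gamma+1$ in place of $\Gamma$. Let $Z$ be the value of $LP(J)$ with the added constraint $\sum_jy_j\le m$. Raise every opening cost by $\xi=Z/((\Gamma+1)m)$ and remove that constraint. The new LP has value at least $Z-m\xi$, so rounding yields modified profit at least
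$$(Z-m\xi)/\Gamma=Z/(\Gamma+1).$$
Discard the groups whose modified profit is negative. If at most $m$ groups remain, keep them all. Otherwise any $m$ of them have true profit at least $m\xi=Z/(\Gamma+1)$.

### 6.2. Several sites

Consider the full model of Shu et al., with $m$ different sites and no limit on the columns per site. Let $\Gamma_w$ be a bound from Proposition 2 for site $w$. Splitting an LP solution by site gives
$$Z_{LP}\le\sum_wZ_{LP}^w\le\sum_w\Gamma_wZ_{IP}^w\le\Big(\sum_w\Gamma_w\Big)Z_{IP},$$
where the superscript denotes the single-site problem. In particular, if delivery charges only reimburse the carrier, the gap is at most $52m$ for any number of retailers.

### 6.3. Ordered retailers

We used equality of holding cost rates only through Lemma 1(a). Call a set of retailers a *chain* if it can be ordered with $k_i$ nondecreasing and $h_i$ nonincreasing. Propositions 1 and 2 remain true with $q$ replaced by the least number of chains covering the retailers. For example, the approximation scheme applies to arbitrary holding cost rates when ordering costs are proportional to demand.

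## 7. Conclusions and future research

The VMI network design model remains difficult after its location decision is removed, because pooling inventory conflicts with price discrimination. At a single site, a common holding cost rate gives a fully polynomial approximation scheme, and a common delivery charge gives a constant integrality gap. A second holding cost rate rules out such a scheme unless P = NP, and a second delivery charge can make the gap grow like $\sqrt n$.

Three questions remain open. We do not know whether the case $q=1$ has an exact polynomial algorithm for data given in binary. We do not know whether the case $B=1$ has a polynomial-time approximation scheme. Finally, we have not optimized the constant 52 or tested the algorithms numerically, and the exact worst-case gap for $B=1$ is undetermined.
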